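# A Short Convergence Proof for Sharing Weights and Then Unsharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Yang et al. (2021) that a deep linear network, trained first with shared and then with untied weights, learns any target close enough to a positive definite matrix. The original proof delegates the untied stage to a theorem of Arora et al. (2019), which requires tracking the approximate balance of adjacent layers. We replace that analysis by a one-step inequality: the product of the layers' least singular values can fall by only slightly more than the residual norm falls. The argument also raises the admissible relative distance from $1/3$ to any number below $1/\sqrt2$. We include short proofs of the two rate theorems of Yang et al. for the shared stage.

## 1. Introduction

Convergence proofs for deep linear networks must keep the layers from becoming too singular or too large. A common tool is the conservation of the imbalances $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ under gradient flow. Gradient descent does not conserve them, so one has to bound their drift and carry the errors through products of many matrices.

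Yang et al. (2021) proposed to train repeated layers with shared weights and to untie them later. Their Theorem 2 is the convergence guarantee for this whole procedure, and it is our main subject. Their Theorems 1 and 3 give rates for the shared stage. The proof of their Theorem 2 inherits the imbalance analysis through a result of Arora et al. (2019).

In this paper we prove all three theorems without using imbalances. Let $p$ be the product of the least singular values of the layers, and let $r$ be the norm of the residual. We show that, for any $\kappa>1$, a small gradient step cannot decrease

$$p-\kappa r .$$

The shared stage reaches a point where $p>r$. After that, $p$ stays bounded away from zero and the loss decays geometrically. Only elementary linear algebra and calculus are used.

Section 2 describes the algorithm. Section 3 states the results, numbered as in Yang et al. Section 4 discusses earlier work and identifies the borrowed ideas, and Section 5 concludes. The proofs are in Appendix A.

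## 2. Sharing and Unsharing in a Deep Linear Network

In this section we fix notation, state the algorithm, and reduce its first stage to scalar dynamics.

**Model.** The weights are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times d}$, and $\|\theta\|^2=\sum_l\|W_l\|_F^2$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. For a target $\Phi\in\mathbb R^{d\times d}$, the loss and its gradients are

$$\mathcal R=\tfrac12\|W_{L:1}-\Phi\|_F^2,\qquad \nabla_l\mathcal R=W_{L:l+1}^\top(W_{L:1}-\Phi)W_{l-1:1}^\top. \tag{1}$$

We use the scalars

$$r=\|W_{L:1}-\Phi\|_F,\qquad s_l=\sigma_{\min}(W_l),\qquad p=s_1\cdots s_L .$$

Let $\operatorname{sym}A=(A+A^\top)/2$, and split the target as $\Phi=S+K$ with $S=\operatorname{sym}\Phi$ and $K$ skew-symmetric. As in Yang et al., positive definite matrices are symmetric. When $S$ is positive definite, put

$$m=\min(1,\lambda_{\min}(S)),\qquad M=\max(1,\lambda_{\max}(S)).$$

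**Algorithm.** Fix a step size $\eta$ and an untying point $\tau$. Start from $W_l(0)=I$ and update

$$W_l(t+1)=W_l(t)-\eta\cdot\begin{cases}\operatorname{sym}\big(\frac1L\sum_k\nabla_k\mathcal R(t)\big),&t<\tau,\\[2pt] \nabla_l\mathcal R(t),&t\ge\tau.\end{cases} \tag{2}$$

The symmetrization comes from the setting of Theorem 2 in Yang et al., where the shared weight is parameterized as $\operatorname{sym}(\Gamma)/\sqrt L$.

**Reduction to Scalars.** Fix an orthonormal eigenbasis of $S$. If every layer equals a matrix $W$ that is diagonal in this basis, then (1) gives

$$\frac1L\sum_k\nabla_k\mathcal R=W^{L-1}(W^L-S)-\frac1L\sum_kW^{L-k}KW^{k-1}.$$

The first term is diagonal. The last sum is skew-symmetric, as one sees by transposing it and replacing $k$ by $L+1-k$. Hence the common layer $W(t)$ stays diagonal during the shared stage. Its entry belonging to an eigenvalue $\lambda$ of $S$ starts at $1$ and follows

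$$w^+=w-\eta\,w^{L-1}(w^L-\lambda). \tag{3}$$

Here and below, a superscript $+$ marks the value after one step. If $\Phi$ is symmetric, then $K=0$ and the symmetrization has no effect. The shared stage is then the plain gradient averaging used in Theorems 1 and 3 of Yang et al.

## 3. Theoretic Results

We first explain the idea with scalar layers, and then state the results for matrices.

### 3.1 An Illustrative Example

Take $d=1$ and positive weights, so that $p=w_1\cdots w_L$ and $r=|p-\Phi|$. Under gradient flow, $p$ moves toward $\Phi$. Any decrease in $p$ is therefore matched by an equal decrease in $r$. If $p>r$ at the start, then $p$ never falls below the initial value of $p-r$, however unequal the weights are.

The same accounting works for matrices, for the following reason. Moving layer $l$ by $\varepsilon$ lowers $p$ by at most $\varepsilon\,p/s_l$. Moving it by $\varepsilon$ along its negative gradient lowers $r$, to first order, by at least $\varepsilon\,p/s_l$. Lemma 1 in the appendix makes this exact for discrete steps.

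### 3.2 The Deep Linear Model

**The Shared Stage Converges Quickly**

**Theorem 1** (Continuous time, shared weights). *Let $\Phi$ be positive definite. The flow $\dot W_l=-\frac1L\sum_k\nabla_k\mathcal R$ with $W_l(0)=I$ exists for all $t\ge0$, and*

$$\mathcal R(t)\le\exp\!\big(-2L\min(1,\lambda_{\min}^2(\Phi))\,t\big)\,\mathcal R(0).$$

The original proof combines a differential inequality for the loss with a separate eigenvalue bound, which it states without proof. In Appendix A.1, one formula for the residual gives both the bound and the rate. The discrete-time version is Theorem 3 in Appendix A.4.

**The Untied Stage Reaches the Target**

For the second stage, Yang et al. invoke the following result. We quote it only for comparison.

**Fact 1** (Arora et al., 2019, Theorem 1). *Suppose that for some $c>0$ the initial weights satisfy $r\le\sigma_{\min}(\Phi)-c$ and*

$$\|W_{l+1}^\top W_{l+1}-W_lW_l^\top\|_F\le \frac{c^2}{256L^3\|\Phi\|_F^{2-2/L}}\qquad(1\le l<L).$$

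*If $\eta\le c^{4-2/L}/(6144L^3\|\Phi\|_F^{6-4/L})$, then gradient descent satisfies $\mathcal R(t)\le\exp(-\eta c^{2-2/L}t)\,\mathcal R(0)$.*

We prove the main theorem without it.

**Theorem 2** (Sharing and then unsharing converges). *Suppose that*

$$\|\Phi-\Phi_0\|_F<\sigma_{\min}(\Phi_0)/\sqrt2$$

*for some positive definite $\Phi_0$. There are $\eta_0,T_0,\rho>0$, depending only on $\Phi$ and $L$, such that whenever $0<\eta\le\eta_0$ and $\tau\ge T_0/\eta$, the iteration (2) satisfies*

$$\mathcal R(t)\le e^{-\rho\eta(t-\tau)}\,\mathcal R(\tau)\qquad\text{for all }t\ge\tau.$$

*In particular, $W_{L:1}(t)\to\Phi$.*

Yang et al. assume $\|\Phi-\Phi_0\|_F\le\sigma_{\min}(\Phi_0)/3$ and assert convergence for a suitable value of a parameter $\beta$. They do not define $\beta$, and we take it to stand for the hyperparameters $\eta$ and $\tau$. Theorem 2 covers every sufficiently small step size and every sufficiently late finite untying point, so it contains their statement.

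**Remark 1.** Lemma 1 shows that gradient descent with a small enough step converges from any point with $p>r$, balanced or not. This condition cannot be weakened to $p>ar$ for any $a<1$. Take $d=1$, $L=2$, $w_1=w_2=1$ and $\Phi=-\varepsilon$, so that $p=1$ and $r=1+\varepsilon$. The two weights remain equal, so their product is never negative. This is the negative-eigenvalue obstruction of Bartlett et al. (2018).

**Remark 2.** Lemma 1 replaces Fact 1 in this application, but does not reprove it. Its hypothesis is different, and its step size depends on a Hessian bound over a bounded set. Theorem 2 of Yang et al. does not specify a step size either.

## 4. Related Work

The decoupling of linear networks into scalar modes goes back to Saxe et al. (2014). For identity initialization and positive definite targets, Bartlett et al. (2018) and Nar and Sastry (2018) derive the recursion (3). They show that it contracts without overshooting for step sizes of order $1/L$, and identity (9) below is their argument. Chou et al. (2020) study the recursion and its flow in greater detail. For the shared stage, our only change is to follow the residual $w^L-\lambda$ itself, which gives the loss bounds with no prefactor.

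The closest work on the untied stage is Arora et al. (2019). They show that approximate balance persists along gradient descent, and use it to relate the singular values of the layers to those of their product. Nguegnang et al. (2021) and, for two layers, Zhang and Peyré (2026) also control the drift of conserved quantities. Elkabetz and Cohen (2021) instead compare the iterates with a balanced gradient flow. Min et al. (2023) obtain rates for the flow from the imbalances. Our proof needs neither a conservation law nor a comparison with the flow.

Two ingredients of Lemma 1 are known. The gradient bound (6) is essentially that of Hardt and Ma (2017). Bounding the distance traveled by the decrease of the residual, as in (8), is a classical Polyak–Łojasiewicz argument, and we use it in the potential form of Oymak and Soltanolkotabi (2019). Their criterion, like that of Chatterjee (2022), assumes a gradient bound on a whole ball around the starting point. Products of least singular values also appear in the initial conditions of Nguyen and Mondelli (2020). The step we have not seen elsewhere is (7), which makes $p-\kappa r$ monotone and so preserves the gradient bound from one iterate to the next.

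## 5. Conclusion

The convergence of sharing and then unsharing follows from two short arguments. Scalar contraction brings the shared weights into the region $p>r$, and the monotonicity of $p-\kappa r$ keeps the untied weights there. It would be interesting to find a similar monotone quantity for rank-deficient targets or nonlinear layers.

## A. Proofs of Section 3

### A.1 Proof of Theorem 1

By the computation in Section 2 and uniqueness for ODEs, the flow consists of the scalar equations $\dot w=-w^{L-1}(w^L-\lambda)$, $w(0)=1$, one for each eigenvalue $\lambda$ of $\Phi$. Then $\frac{d}{dt}(w^L-\lambda)=-Lw^{2L-2}(w^L-\lambda)$, so

$$w(t)^L-\lambda=(1-\lambda)\exp\Big(-L\int_0^t w(s)^{2L-2}\,ds\Big).$$

The exponential lies in $(0,1]$, so $w^L$ stays between $1$ and $\lambda$. Thus $w$ is bounded and exists for all time, and $w^{2L-2}=|w^L|^{2-2/L}\ge m^2$. The exponential is therefore at most $e^{-Lm^2t}$. Square and sum over the eigenvalues. $\square$

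### A.2 Technical Lemma

**Lemma 1.** *Fix $\kappa>1$ and $c,B>0$. Put $\gamma=\sqrt L\,c^{1-1/L}$ and*

$$\mathcal C=\{\theta:\ p-\kappa r\ge c,\ \ \gamma\|\theta\|+\kappa r\le B\}.$$

*There is $\eta_1>0$ such that, for all $0<\eta\le\eta_1$ and $\theta\in\mathcal C$, the point $\theta^+=\theta-\eta\nabla\mathcal R(\theta)$ satisfies*

$$\theta^+\in\mathcal C,\qquad \mathcal R^+\le(1-2\eta\gamma^2/\kappa)\,\mathcal R.$$

*Proof.* Write $g_l=\|\nabla_l\mathcal R\|_F$ and $g^2=\sum_lg_l^2$. If $r=0$, then $\theta^+=\theta$ and the claim is trivial, so assume $r>0$. Since $p\ge c$, every $s_l$ is positive.

*Descent.* The set $\mathcal C$ is bounded and $\mathcal R$ is a polynomial. So the segments $[\theta,\theta^+]$ with $\theta\in\mathcal C$ and $\eta\le1$ all lie in one ball, on which the Hessian has norm at most some $H>0$. Taylor's theorem gives $\mathcal R^+\le\mathcal R-\eta(1-H\eta/2)g^2$. For $\eta\le\eta_1:=\min\{1,\,2(1-1/\kappa)/H\}$, this yields

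$$\mathcal R^+\le\mathcal R-\eta g^2/\kappa. \tag{4}$$

Since $\mathcal R-\mathcal R^+=\frac12\big(r^2-(r^+)^2\big)\le r(r-r^+)$, we get

$$\eta g^2/r\le\kappa(r-r^+). \tag{5}$$

*Size of the gradient.* Multiplying by $W_k^\top$, on either side, scales the Frobenius norm by at least $s_k$. By (1) and the AM–GM inequality,

$$g_l\ge r\,\frac p{s_l},\qquad g^2\ge r^2\sum_l\frac{p^2}{s_l^2}\ge Lp^{2-2/L}r^2\ge\gamma^2r^2. \tag{6}$$

Together with (4), this proves the bound on $\mathcal R^+$.

*Invariance.* The least singular value is 1-Lipschitz, so $s_l^+\ge s_l\max(0,1-x_l)$ with $x_l=\eta g_l/s_l$. For nonnegative $x_l$, induction on the number of factors gives $\prod_l\max(0,1-x_l)\ge1-\sum_lx_l$. Using this, then (6), then (5), we obtain

$$p-p^+\le\eta\sum_lg_l\,\frac p{s_l}\le\frac{\eta g^2}r\le\kappa(r-r^+). \tag{7}$$

By (6) and (5) again,

$$\gamma\|\theta^+-\theta\|=\gamma\eta g\le\frac{\eta g^2}r\le\kappa(r-r^+). \tag{8}$$

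By (7), $p-\kappa r$ does not decrease. By (8), $\gamma\|\theta\|+\kappa r$ does not increase. Hence $\theta^+\in\mathcal C$. $\square$

### A.3 Proof of Theorem 2

The symmetric matrix $S-\Phi_0$ and the skew-symmetric matrix $K$ are orthogonal in the Frobenius inner product, and their sum is $\Phi-\Phi_0$. So

$$\|S-\Phi_0\|_F+\|K\|_F\le\sqrt2\,\|\Phi-\Phi_0\|_F<\lambda_{\min}(\Phi_0).$$

It follows that $\lambda_{\min}(S)\ge\lambda_{\min}(\Phi_0)-\|S-\Phi_0\|_F>\|K\|_F$. Thus $S$ is positive definite, and at $\theta^*=(S^{1/L},\dots,S^{1/L})$ we have

$$p=\lambda_{\min}(S)>\|K\|_F=r .$$

Choose $\kappa>1$, then $c>0$, then $B$, so that both inequalities defining $\mathcal C$ are strict at $\theta^*$. By continuity, $\mathcal C$ contains a ball around $\theta^*$.

Let $\eta\le\eta_0:=\min\{\eta_1,1/(LM^2)\}$. Theorem 3, proved independently below, gives

$$\|\theta(\tau)-\theta^*\|\le e^{-Lm^2\eta\tau}\,\|\theta(0)-\theta^*\|.$$

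So there is $T_0$ such that $\theta(\tau)\in\mathcal C$ whenever $\eta\tau\ge T_0$. Lemma 1 then applies at every step $t\ge\tau$, and the theorem follows with $\rho=2\gamma^2/\kappa$. $\square$

### A.4 The Shared Stage in Discrete Time

**Theorem 3** (Discrete time, shared weights). *Let $S$ be positive definite and $0<\eta\le1/(LM^2)$. For all $t\le\tau$,*

$$\|W(t)-S^{1/L}\|_F\le e^{-Lm^2\eta t}\,\|I-S^{1/L}\|_F .$$

*If $\Phi=S$, then also $\mathcal R(t)\le e^{-2Lm^2\eta t}\,\mathcal R(0)$.*

Theorem 3 of Yang et al. assumes the smaller step size $\eta\le m^2/(4\sqrt d\,L^2M^4)$ and has $2L-2$ in place of $2L$, so it follows from this statement. Their proof expands the $L$-th power of the updated matrix and estimates three groups of terms. Two applications of the mean value theorem suffice.

### A.5 Proof of Theorem 3

Fix an eigenvalue $\lambda$ of $S$. Let $u=\lambda^{1/L}$, and let $J$ be the closed interval with endpoints $1$ and $u$. For $x\in J$ we have $m\le x^{L-1}\le M$. Hence, for $w,x\in J$,

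$$q(w,x):=1-\eta L(wx)^{L-1}\in[0,\,e^{-Lm^2\eta}].$$

Suppose $w\in J$, as holds at the start. By the mean value theorem, $w^L-u^L=Lx^{L-1}(w-u)$ for some $x\in J$. So (3) becomes

$$w^+-u=q(w,x)\,(w-u). \tag{9}$$

In particular, $w^+$ lies between $w$ and $u$, so $w^+\in J$. Likewise $(w^+)^L-w^L=Ly^{L-1}(w^+-w)$ for some $y\in J$, and (3) gives

$$(w^+)^L-\lambda=q(w,y)\,(w^L-\lambda). \tag{10}$$

Iterate (9) and (10), square, and sum over the eigenvalues. This gives the two claims. $\square$
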